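\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xs}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Loopless Local Gradient Descent as a Mixture\\ of a Contraction and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Hanzely and Richt\'arik for Loopless Local Gradient Descent (L2GD), a method for training a mixture of global and local models. The usual proofs expand a square, bound the second moment of the stochastic gradient, and absorb this bound into the descent term. We instead write the error after one step as the midpoint of two vectors. One is contracted by an ordinary gradient step of twice the length, and the other is the old error plus centered noise. Convexity of the squared norm then gives the theorem with its original constants. The same argument also i) nearly doubles the guaranteed rate on ill-conditioned problems, and ii) covers full averaging, which the original theorem excludes. Finally, we use the midpoint to derive the rates of the variance reduced versions of the method directly.
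\end{abstract}

\section{Introduction}

Devices that train a model together often hold very different data. One shared model may then serve none of them well, while a model trained on a single device sees too few examples. Personalized federated learning (FL) looks for a compromise, and tries to find it with little communication.

\subsection{Mixtures of global and local models}

\citet{HR20} give each of $n$ devices its own model $x_i\in\R^d$ and loss $f_i$, and study the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^{nd}} F(x):=f(x)+\lambda\psi(x),\qquad
f(x):=\frac1n\sum_{i=1}^n f_i(x_i),\qquad
\psi(x):=\frac1{2n}\sum_{i=1}^n\norm{x_i-\bar x}^2,
\end{equation}
where $\lambda\ge0$ and $\bar x:=\frac1n\sum_i x_i$. Their method, L2GD, chooses at random between a local gradient step and a step towards $\bar x$. Their main result (Thm.~4.5 of that paper) is that L2GD converges linearly to a neighborhood of the solution, however different the losses are. The resulting bound on communication vanishes as $\lambda\to0$.

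\subsection{Some issues with current proofs}

The original proof establishes an expected smoothness inequality through Bregman divergences, turns it into a bound on the second moment of the stochastic gradient, and invokes the general SGD theorem of \citet{Gower19}. Later analyses of L2GD with compression \citep{Bergou22} and with varying stepsizes \citep{LZ24} also rest on second moment bounds.

The shortest earlier route that we know is to specialize the proof of Thm.~2.1 of \citet{NSW}. It needs no function values, but it still has five stages: expand the squared error, split the stochastic gradient, apply co-coercivity, absorb the outcome into the cross term, and apply strong monotonicity of $\nabla F$.

Both routes begin by taking the update apart. Yet each branch of L2GD is a familiar map: one is a contraction, and the other moves along an orthogonal projection. Hence the question:
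\begin{quote}
{\em Can the convergence of L2GD be read off from the Lipschitz constants of two deterministic maps?}
\end{quote}

\section{Contributions}

We show that it can, {\em provided that the two maps are taken with twice the stepsize.}

\medskip\noindent $\diamond$ {\bf A midpoint proof.}
We prove the L2GD theorem (Thm.~\ref{thm:l2gd}) from the identity~\eqref{eq:mid} and the textbook fact that a gradient step is a contraction. The complete argument is in Sec.~\ref{sec:mainproof}, and the textbook fact is proved in Sec.~\ref{sec:lemmaproof}. No second moment of the stochastic gradient is estimated, nothing has to be absorbed, and unbiasedness is used only at the solution.

\medskip\noindent $\diamond$ {\bf Relation to earlier arguments.}
The closest work is that of \citet{NSW}. We borrow their comparison of the sampled gradient with its value at the solution. In fact, if our convexity step is multiplied out, it becomes their use of $\norm{a+b}^2\le2\norm a^2+2\norm b^2$. Our contribution is a grouping that leaves a gradient step intact, so that one Lipschitz bound replaces their last three stages. Writing a gradient step as the average of the identity and a longer step is classical \citep[Ch.~4]{BC17}, and SGD has been studied as a random fixed point iteration by \citet{HLS22} and \citet{BrC22}, among others. We are not aware of an earlier proof that moves the noise into the identity half of this average.

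\medskip\noindent $\diamond$ {\bf Better rate and full averaging.}
The proof allows larger stepsizes than the original theorem and gives a better rate. In particular, the local models may be replaced by their exact average (Cor.~\ref{cor:l2gd}). \citet{Bergou22} ran this variant as a randomized form of federated averaging, but it lies outside the stepsize range of their strongly convex theorem, and outside that of \citet{NSW}. We do not claim optimal constants. For SGD bounds with an optimal bias term, see \citet{Cortild25}. Their strongly convex results assume that every summand is strongly convex, which $\psi$ is not.

\medskip\noindent $\diamond$ {\bf Variance reduction.}
\citet{HR20} analyze their methods L2SGD+ and L2SGD++ by embedding them into the Jacobian sketching framework of \citet{HR19} and verifying two operator inequalities. We recover the same stepsizes and rates without that framework (Thm.~\ref{thm:plus} and Cor.~\ref{cor:plusplus}). This part is a streamlining of known ideas. The Lyapunov function is theirs, and the reasoning belongs to the family of SAGA analyses \citep{SAGA,Hofmann15,Qian19,Gorbunov20}.

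\section{The Mixture Formulation}

\subsection{Technical preliminaries}

For a differentiable function $h$, let $D_h(u,v):=h(u)-h(v)-\ip{\nabla h(v)}{u-v}$. We use $L$-smoothness and $\mu$-strong convexity of $h$ in the usual form
\begin{equation}\label{eq:smooth}
\tfrac\mu2\norm{u-v}^2\le D_h(u,v)\le\tfrac L2\norm{u-v}^2\qquad\text{for all }u,v.
\end{equation}

\begin{assumption}\label{as:main}
Every loss $f_i$ satisfies \eqref{eq:smooth} with constants $0<\mu\le L$.
\end{assumption}

Summing over the devices shows that $nf$ satisfies \eqref{eq:smooth} on $\R^{nd}$ with the same constants. The map $Q$ given by $(Qx)_i:=x_i-\bar x$ is the orthogonal projector onto $\{x:\sum_ix_i=0\}$. Since $\psi(x)=\frac1{2n}\norm{Qx}^2$, we have $\nabla\psi(x)=\frac1nQx$. The function $F$ is $\frac\mu n$-strongly convex, and we write $\xs$ for its minimizer, which is $x(\lambda)$ in the notation of \citet{HR20}.

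\subsection{Gradient steps are contractions}

The following fact is standard; it follows, for example, from Thm.~2.1.12 of \citet{Nesterov}.

\begin{lemma}\label{lem:gd}
Let $h$ satisfy \eqref{eq:smooth} with $0\le\mu\le L$ and $L>0$. If $0\le t\le\frac2{L+\mu}$, then the map $x\mapsto x-t\nabla h(x)$ is $(1-t\mu)$-Lipschitz.
\end{lemma}

\section{L2GD: A Contraction Mixed with Noise}

Fix a starting point $x^0$, a stepsize $\alpha>0$ and a probability $0<p<1$. L2GD is the iteration
\[
x^{k+1}=x^k-\alpha G(x^k),\qquad
G:=\begin{cases}\nabla f/(1-p)&\text{if }\xi=0,\\ \lambda\nabla\psi/p&\text{if }\xi=1,\end{cases}
\]
where $\xi$ is a coin with $\mathbb P(\xi=1)=p$, tossed independently in every iteration. Put
\[
\gamma:=\frac{\alpha}{n(1-p)},\qquad \theta:=\frac{\alpha\lambda}{np}.
\]
If $\xi=0$, each device replaces $x_i$ by $x_i-\gamma\nabla f_i(x_i)$. If $\xi=1$, the master replaces each $x_i$ by $(1-\theta)x_i+\theta\bar x$. At the solution, $G$ has mean $\nabla F(\xs)=0$ and variance
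\[
\sigma^2:=\E\norm{G(\xs)}^2=\frac1{n^2}\sum_{i=1}^n\Big(\frac1{1-p}\norm{\nabla f_i(\xs_i)}^2+\frac{\lambda^2}{p}\norm{\xs_i-\bar x^{\star}}^2\Big).
\]

\subsection{The two halves of a step}

Let $T(x):=x-2\alpha G(x)$ be the L2GD step with doubled stepsize. If the same coin is used in every term, the next iterate $x^+=x-\alpha G(x)$ satisfies
\begin{equation}\label{eq:mid}
x^+-\xs=\tfrac12\big(\underbrace{T(x)-T(\xs)}_{\text{contraction}}\big)+\tfrac12\big(\underbrace{x-\xs-2\alpha G(\xs)}_{\text{old error plus noise}}\big),
\end{equation}
because the two occurrences of $G(\xs)$ cancel. The first half compares the images of two points under one map, so it does not matter that this map moves $\xs$. In the second half, the noise has mean zero and does not depend on $x$.

{\em Thus the first half is controlled by a Lipschitz constant, and the mean square of the second half is known exactly.}

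\subsection{Convergence theory}

\begin{theorem}\label{thm:l2gd}
Under Assumption~\ref{as:main}, suppose that $\gamma\le\frac1{L+\mu}$ and $\theta\le1$, and put $\rho:=\frac{2\alpha\mu}{n}(1-\gamma\mu)$. Then, for all $k\ge0$,
\begin{equation}\label{eq:new}
\E\norm{x^k-\xs}^2\le(1-\rho)^k\norm{x^0-\xs}^2+\frac{2\alpha^2\sigma^2}{\rho}.
\end{equation}
In particular, if $\alpha\le\frac1{2\cL}$, where $\cL:=\frac1n\max\{\frac L{1-p},\frac\lambda p\}$, then
\begin{equation}\label{eq:old}
\E\norm{x^k-\xs}^2\le\Big(1-\frac{\alpha\mu}{n}\Big)^k\norm{x^0-\xs}^2+\frac{2n\alpha\sigma^2}{\mu}.
\end{equation}
\end{theorem}

The second statement is exactly the theorem of \citet{HR20}. For comparison, the theorem of \citet{NSW} requires $\alpha\cL<1$. It gives \eqref{eq:new} with $\gamma\mu$ in the definition of $\rho$ replaced by $\alpha\cL=\max\{\gamma L,\theta\}\ge\gamma\mu$.

We next count communication. As in the original paper, a round is an upload to the master together with the subsequent download, so a round starts whenever a toss $0$ is followed by a toss $1$. Throughout, $0<\varepsilon<1$ and iteration counts are rounded up.

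\begin{corollary}\label{cor:l2gd}
Suppose that Assumption~\ref{as:main} holds and $\lambda>0$.
\begin{enumerate}
\item[(i)] For $\alpha=\frac1{2\cL}$, the geometric factor in \eqref{eq:old} is at most $\varepsilon$ after $\frac{2n\cL}{\mu}\log\frac1\varepsilon$ iterations. This count and the corresponding bound on the expected number of rounds are both smallest at $p=\frac{\lambda}{L+\lambda}$, where they equal
\[
\frac{2(L+\lambda)}{\mu}\log\frac1\varepsilon\qquad\text{and}\qquad\frac{2\lambda}{L+\lambda}\,\frac L\mu\log\frac1\varepsilon.
\]
\item[(ii)] For $p=\frac{\lambda}{L+\mu+\lambda}$ and $\alpha=\frac{n}{L+\mu+\lambda}$, we have $\theta=1$. The expected number of rounds needed to bring the geometric factor in \eqref{eq:new} down to $\varepsilon$ is at most
\[
\frac{\lambda}{L+\mu+\lambda}\,\frac{(L+\mu)^2}{2L\mu}\log\frac1\varepsilon.
\]
\end{enumerate}
\end{corollary}

\paragraph{Why full averaging is allowed.}
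Part (i) is the communication result of \citet{HR20}. In part (ii), the master sets every local model equal to $\bar x$. The doubled step is then $I-2Q$, which is a reflection and so preserves distances. The number of rounds in (ii) is at most $\frac14(1+\frac\mu L)^2$ times that in (i), while the additive term is larger only by the factor $1+\frac{\mu}{L+\lambda}$.

\section{The Midpoint with Variance Reduction}

The method L2SGD+ removes the additive term in \eqref{eq:old} by storing past gradients. It also lets each device sample its data.

\begin{assumption}\label{as:sum}
Each $f_i=\frac1m\sum_{j=1}^mf'_{ij}$ is $\mu$-strongly convex, where $\mu>0$, and each $f'_{ij}$ is convex and $L'$-smooth.
\end{assumption}

\subsection{Algorithm}

Write $F=\sum_aF_a$, where the index $a$ is either $0$ or a pair $ij$. The components, their smoothness constants and their sampling probabilities are
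\[
\begin{aligned}
F_0(x)&:=\lambda\psi(x),&\qquad L_0&:=\tfrac\lambda n,&\qquad q_0&:=p,\\
F_{ij}(x)&:=\tfrac1{nm}f'_{ij}(x_i),& L_{ij}&:=\tfrac{L'}{nm},& q_{ij}&:=\tfrac{1-p}{m}.
\end{aligned}
\]
If $\lambda=0$, we omit the component $0$ from all sums. When $\xi=1$, the component $0$ is sampled. When $\xi=0$, each device $i$ samples one component $ij$ uniformly. Let $b_a\in\{0,1\}$ indicate that $a$ is sampled, and let $w_a:=b_a/q_a$. Starting from $J_a^0=0$, L2SGD+ performs $x^{k+1}=x^k-\alpha g^k$, where
\begin{equation}\label{eq:vr}
g^k:=\sum_a\Big(J_a^k+w_a\big(\nabla F_a(x^k)-J_a^k\big)\Big),\qquad
J_a^{k+1}:=b_a\nabla F_a(x^k)+(1-b_a)J_a^k.
\end{equation}
In the notation of \citet{HR20}, $J_0=\boldsymbol\Psi/n$, and $J_{ij}$ is the vector $(\mathbf J_i)_{:,j}/(nm)$ placed in block $i$.

\subsection{Convergence theory}

\begin{theorem}\label{thm:plus}
Under Assumption~\ref{as:sum}, run L2SGD+ with $\alpha=n\min\{\frac{1-p}{4L'+\mu m},\frac{p}{4\lambda+\mu}\}$, and put
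\[
V^k:=\norm{x^k-\xs}^2+\frac\alpha2\sum_a\frac{\norm{J_a^k-\nabla F_a(\xs)}^2}{q_aL_a}.
\]
Then $\E V^k\le(1-\frac{\alpha\mu}n)^kV^0$. Consequently, $\E V^k\le\varepsilon V^0$ as soon as
\[
k\ge\max\Big\{\frac{4L'+\mu m}{(1-p)\mu},\frac{4\lambda+\mu}{p\mu}\Big\}\log\frac1\varepsilon.
\]
\end{theorem}

This is Thm.~5.1 of \citet{HR20}. In the proof, each half of the midpoint takes on one extra term. The newly stored gradients go with the contraction, and the retained ones go with the noise.

\begin{corollary}\label{cor:plus}
The bounds on iterations and on expected rounds given by Thm.~\ref{thm:plus} are both smallest at $p=\frac{4\lambda+\mu}{4\lambda+4L'+(m+1)\mu}$. There they equal $\big(\frac{4\lambda+4L'}{\mu}+m+1\big)\log\frac1\varepsilon$ and $p\big(\frac{4L'}{\mu}+m\big)\log\frac1\varepsilon$, respectively.
\end{corollary}

Partial participation, arbitrary sampling and regularizers need no further idea; see Appendix~\ref{sec:general}.

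\section{Possible Extensions}

The weights in \eqref{eq:mid} need not be equal. For $0<\tau<1$, one can give weight $\tau$ to a step of size $\alpha/\tau$, and weight $1-\tau$ to $x-\xs-\frac{\alpha}{1-\tau}G(\xs)$. If $\gamma\le\frac{2\tau}{L+\mu}$ and $\theta\le2\tau$, the computation of Sec.~\ref{sec:mainproof} then yields
\[
\E\norm{x^+-\xs}^2\le\Big(1-\frac{\alpha\mu}{n}\Big(2-\frac{\gamma\mu}{\tau}\Big)\Big)\norm{x-\xs}^2+\frac{\alpha^2\sigma^2}{1-\tau}.
\]
Moreover, that computation uses only that $Q$ is symmetric with eigenvalues in $[0,1]$. It therefore also applies to the penalty $\frac1{2n}\ip{x}{Qx}$ when $Q$ is a suitably scaled Laplacian of a communication graph, with $\sigma^2$ still defined as $\E\norm{G(\xs)}^2$.

\appendix
\part*{\Large Appendix}

\section{Remaining Algorithms}\label{sec:general}

\subsection{The general variance reduced method}

Let $F=\sum_aF_a$ be a finite sum that is $\frac\mu n$-strongly convex, and let $R$ be proper, closed and convex. In this setting, $\xs$ denotes the minimizer of $F+R$. Suppose that $F_a$ depends only on the coordinates of a coordinate subspace $H_a\subseteq\R^{nd}$, and that
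\[
0\le D_{F_a}(u,v)\le\tfrac12\ip{u-v}{M_a(u-v)}\qquad(u,v\in H_a)
\]
for a symmetric positive definite $M_a$ on $H_a$. For $z\in H_a$, put $\norm z_a^2:=\ip{z}{M_a^{-1}z}$.

Consider the iteration $x^{k+1}=\prox_{\alpha R}(x^k-\alpha g^k)$, with $g^k$ and $J_a^k\in H_a$ given by \eqref{eq:vr}. The family $(w_a,b_a)_a$ is drawn independently in every iteration. Its joint law may be arbitrary, as long as $\E w_a=1$, $b_a\in\{0,1\}$, $q_a:=\E b_a>0$, and
\begin{equation}\label{eq:ell}
\E\Big\|\sum_aw_az_a\Big\|^2\le\sum_a\ell_a\norm{z_a}_a^2\qquad\text{for all }z_a\in H_a,
\end{equation}
with some constants $\ell_a\ge0$.

\begin{theorem}\label{thm:general}
Suppose that $\alpha\big(4\ell_a+\frac{\mu}{nq_a}\big)\le1$ for all $a$. Then $\E V^k\le(1-\frac{\alpha\mu}{n})^kV^0$, where
\[
V^k:=\norm{x^k-\xs}^2+\frac\alpha2\sum_a\frac{\norm{J_a^k-\nabla F_a(\xs)}_a^2}{q_a}.
\]
\end{theorem}

\subsection{L2SGD++}

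Here device $i$ holds $m_i$ convex losses $f'_{ij}$, which are smooth with respect to matrices $\mathbf M_{ij}\succ0$. With $N:=\sum_im_i$, the components are $F_0=\lambda\psi$ and $F_{ij}(x)=f'_{ij}(x_i)/N$, and the regularizer is $R(x)=\sum_iR_i(x_i)$.

The method draws, independently, the coin $\xi$, a set $S$ of active devices, and a minibatch $S_i$ for each device. Let $p_i:=\mathbb P(i\in S)>0$ and $p_{ij}:=\mathbb P(j\in S_i)>0$. The weights are
\[
w_0:=\frac\xi p,\qquad w_{ij}:=\frac{\mathbf 1[\xi=0,\ i\in S,\ j\in S_i]}{\pi_{ij}},\qquad\text{where }\pi_{ij}:=(1-p)p_ip_{ij}.
\]
We always have $b_0=\xi$. The SAGA option stores the sampled gradients, so $q_{ij}=\pi_{ij}$. In the L-SVRG option, when $\xi=0$ an active device refreshes its table with probability $r_i>0$, so $q_{ij}=(1-p)p_ir_i$. \citet{HR20} assume that there are constants $v_{ij}$ with
\begin{equation}\label{eq:eso}
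\E\Big\|\sum_{j\in S_i}\mathbf M_{ij}^{1/2}y_j\Big\|^2\le\sum_{j=1}^{m_i}p_{ij}v_{ij}\norm{y_j}^2\qquad\text{for all }i\text{ and all }y_j\in\R^d.
\end{equation}

\begin{corollary}\label{cor:plusplus}
Let $F$ be $\frac\mu n$-strongly convex, let \eqref{eq:eso} hold, and put
\[
K:=\max\Big\{\max_{i,j}\Big(\frac{4nv_{ij}}{N\mu\pi_{ij}}+\frac1{q_{ij}}\Big),\ \frac{4\lambda+\mu}{p\mu}\Big\}.
\]
With $\alpha=\frac{n}{\mu K}$, both options of L2SGD++ satisfy $\E V^k\le\varepsilon V^0$ for $k\ge K\log\frac1\varepsilon$.
\end{corollary}

The two values of $q_{ij}$ give the stepsizes and complexities of the two L2SGD++ theorems of \citet{HR20}.\footnote{We read those statements with two conventions. First, the term $p^{-1}\lambda(x_i^k-\bar x^k)$ in the master's step must carry a factor $1/n$ for the estimator to be unbiased, as it does in L2SGD+. Second, we take the strong convexity hypothesis in the form used in the original proof, namely that $F$ is $\frac\mu n$-strongly convex. This holds whenever each $f_i=\frac nN\sum_jf'_{ij}$ is $\mu$-strongly convex.}

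\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:gd}}\label{sec:lemmaproof}

We use the familiar polarization argument that bounds a symmetric matrix by its quadratic form. Let $\phi:=\frac12\norm\cdot^2-th$, so that $\nabla\phi$ is the map in question, and let $c:=1-t\mu$. Since $1-tL\ge-c$, \eqref{eq:smooth} gives $|D_\phi(u,v)|\le\frac c2\norm{u-v}^2$.

Take $x\neq y$ and any $z$ with $\norm z=\norm{x-y}$, and put $u:=\frac{x+y+z}{2}$ and $v:=\frac{x+y-z}{2}$. Then
\begin{align*}
\ip{\nabla\phi(x)-\nabla\phi(y)}{z}
&=D_\phi(u,y)+D_\phi(v,x)-D_\phi(u,x)-D_\phi(v,y)\\
&\le\tfrac c4\big(\norm{x-y+z}^2+\norm{x-y-z}^2\big)=c\norm{x-y}^2.
\end{align*}
Maximizing over $z$ proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:l2gd}}\label{sec:mainproof}

Condition on $x^k=x$ and let $e:=x-\xs$. With probability $1-p$, we have $T=I-2\gamma\nabla(nf)$, which is $(1-2\gamma\mu)$-Lipschitz by Lemma~\ref{lem:gd}. Otherwise $T=I-2\theta Q$, which is $1$-Lipschitz because $Q$ is an orthogonal projector and $0\le\theta\le1$. Hence
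\[
\E\norm{T(x)-T(\xs)}^2\le\big((1-p)(1-2\gamma\mu)^2+p\big)\norm e^2=(1-2\rho)\norm e^2.
\]
Since $\E G(\xs)=0$,
\[
\E\norm{e-2\alpha G(\xs)}^2=\norm e^2+4\alpha^2\sigma^2.
\]
By \eqref{eq:mid} and convexity of $\norm\cdot^2$, the mean squared error after the step is at most the average of these two quantities:
\[
\E\norm{x^{k+1}-\xs}^2\le(1-\rho)\norm e^2+2\alpha^2\sigma^2.
\]
Here $\gamma\mu\le\frac12$, so $\rho=2(1-p)\gamma\mu(1-\gamma\mu)$ lies in $[\frac{\alpha\mu}{n},\frac12]$. Taking full expectations and summing the geometric series gives \eqref{eq:new}.

Finally, $\alpha\le\frac1{2\cL}$ means that $\gamma\le\frac1{2L}$ and $\theta\le\frac12$. So \eqref{eq:new} applies, and it implies \eqref{eq:old} because $\rho\ge\frac{\alpha\mu}n$.\qed

\subsection{Proof of Corollaries~\ref{cor:l2gd} and~\ref{cor:plus}}

A factor $(1-1/K)^k$ is at most $\varepsilon$ for $k=\lceil K\log\frac1\varepsilon\rceil$. Among these $k$ tosses, the expected number of consecutive pairs $(0,1)$ is $p(1-p)(k-1)\le p(1-p)K\log\frac1\varepsilon$.

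Suppose that $K=\max\{\frac{K_0}{1-p},\frac{K_1}{p}\}$ with $K_0,K_1>0$. Both $K$ and $p(1-p)K=\max\{pK_0,(1-p)K_1\}$ are the maximum of an increasing and a decreasing function of $p$, and in both cases the two functions meet at $p=\frac{K_1}{K_0+K_1}$. The minimal values are therefore $K_0+K_1$ and $\frac{K_0K_1}{K_0+K_1}$. Taking $(K_0,K_1)=(\frac{2L}\mu,\frac{2\lambda}\mu)$ gives Cor.~\ref{cor:l2gd}(i). Taking $(K_0,K_1)=(\frac{4L'}\mu+m,\frac{4\lambda}\mu+1)$ gives Cor.~\ref{cor:plus}.

In Cor.~\ref{cor:l2gd}(ii), we have $\gamma=\frac1{L+\mu}$ and $\theta=1$, so \eqref{eq:new} applies. The claim follows by multiplying
\[
K=\frac1\rho=\frac{(L+\mu+\lambda)(L+\mu)}{2L\mu}\qquad\text{by}\qquad p(1-p)=\frac{\lambda(L+\mu)}{(L+\mu+\lambda)^2}.
\]
To compare the additive terms, note that $\nabla F(\xs)=0$ gives $\sigma^2=\frac{\norm{\nabla f(\xs)}^2}{p(1-p)}$. The additive terms in (i) and (ii) are thus $\frac{n^2\norm{\nabla f(\xs)}^2}{\lambda L\mu}$ times $L+\lambda$ and $L+\mu+\lambda$, respectively.\qed

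\subsection{Proof of Theorem~\ref{thm:general}}

Condition on the state at time $k$, and put
\[
\delta:=\tfrac{\alpha\mu}{n},\qquad e:=x^k-\xs,\qquad \Delta_a:=\nabla F_a(x^k)-\nabla F_a(\xs),\qquad u_a:=J_a^k-\nabla F_a(\xs).
\]
Then $g^k-\nabla F(\xs)=\sum_aw_a\Delta_a+\sum_a(1-w_a)u_a$. The proximal map is $1$-Lipschitz, and $\xs=\prox_{\alpha R}(\xs-\alpha\nabla F(\xs))$ by optimality. Hence $\norm{x^{k+1}-\xs}\le\norm{e-\alpha(g^k-\nabla F(\xs))}$. Writing the last vector as a midpoint, we get $2V^{k+1}\le A+B$, where
\begin{align*}
A&:=\Big\|e-2\alpha\sum_aw_a\Delta_a\Big\|^2+\alpha\sum_a\frac{b_a}{q_a}\norm{\Delta_a}_a^2,\\
B&:=\Big\|e-2\alpha\sum_a(1-w_a)u_a\Big\|^2+\alpha\sum_a\frac{1-b_a}{q_a}\norm{u_a}_a^2.
\end{align*}

\emph{The contraction.} Let $e_a$ be the projection of $e$ onto $H_a$. Lemma~\ref{lem:gd}, applied to $F_a\circ M_a^{-1/2}$ with constants $0$ and $1$ and with $t=2$, gives $\norm{M_a^{1/2}e_a-2M_a^{-1/2}\Delta_a}\le\norm{M_a^{1/2}e_a}$. After squaring, this reads $\norm{\Delta_a}_a^2\le\ip{\Delta_a}{e}$. So $s:=\sum_a\ip{\Delta_a}{e}$ is at least $\sum_a\norm{\Delta_a}_a^2$, and it is at least $\frac\mu n\norm e^2$ by strong convexity. By \eqref{eq:ell} and $4\alpha\ell_a\le1$,
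\[
\E A\le\norm e^2-4\alpha s+\alpha\sum_a(4\alpha\ell_a+1)\norm{\Delta_a}_a^2\le\norm e^2-2\alpha s\le(1-2\delta)\norm e^2.
\]

\emph{The noise.} The vector $\sum_a(1-w_a)u_a$ has mean zero. Its mean square is the variance of $\sum_aw_au_a$, which is at most $\sum_a\ell_a\norm{u_a}_a^2$ by \eqref{eq:ell}. Since $4\alpha\ell_a\le1-\delta/q_a$,
\[
\E B\le\norm e^2+\alpha\sum_a\Big(4\alpha\ell_a+\frac1{q_a}-1\Big)\norm{u_a}_a^2\le\norm e^2+(1-\delta)\,\alpha\sum_a\frac{\norm{u_a}_a^2}{q_a}.
\]
The two bounds add up to $2(1-\delta)V^k$. As $\delta\le q_a\le1$, the theorem follows by induction.\qed

\subsection{Proof of Theorem~\ref{thm:plus} and Corollary~\ref{cor:plusplus}}

It remains to find the constants in \eqref{eq:ell}. Let $H_0=\R^{nd}$, and let $H_{ij}$ be the block of device $i$. Different blocks are orthogonal, and the component $0$ is never sampled together with another one.

For L2SGD+, take $M_a=L_aI$. At most one component per block is sampled, so all cross terms vanish and $\E\norm{\sum_aw_az_a}^2=\sum_a\norm{z_a}^2/q_a$. Thus $\ell_a=L_a/q_a$. The condition of Thm.~\ref{thm:general} becomes $\alpha(4L_a+\frac\mu n)\le q_a$, and it is satisfied when
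\[
\alpha\le\frac{n(1-p)}{4L'+\mu m}\qquad\text{and}\qquad\alpha\le\frac{np}{4\lambda+\mu}.
\]
With $R=0$, this proves Thm.~\ref{thm:plus}.

For L2SGD++, we again have $M_0=\frac\lambda nI$ and $\ell_0=\frac{\lambda}{np}$. Take $M_{ij}=\mathbf M_{ij}/N$. By \eqref{eq:eso} with $y_j=\mathbf M_{ij}^{-1/2}z_{ij}/\pi_{ij}$, the contribution of device $i$ to the left side of \eqref{eq:ell} is
\[
(1-p)p_i\,\E\Big\|\sum_{j\in S_i}\frac{z_{ij}}{\pi_{ij}}\Big\|^2\le\sum_{j=1}^{m_i}\frac{v_{ij}}{N\pi_{ij}}\norm{z_{ij}}_{ij}^2.
\]
Thus we may take $\ell_{ij}=\frac{v_{ij}}{N\pi_{ij}}$, and $\alpha=\frac{n}{\mu K}$ satisfies the condition of Thm.~\ref{thm:general}. Since $\frac{\alpha\mu}{n}=\frac1K$, Cor.~\ref{cor:plusplus} follows.\qed

\end{document}
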